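# Lower Bounds for Non-convex Optimization with Gaussian Gradient Noise in Polylogarithmic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Orvieto and Lucchi model stochastic gradient descent by a diffusion and bound its error on smooth and on Polyak-Łojasiewicz (PŁ) objectives. We show that, once the dimension is polylogarithmic in the problem parameters, the noise terms of these bounds are optimal up to universal constants. This holds for every schedule, and for every randomized algorithm that sees only gradients with fresh additive $\mathcal N(0,\sigma^2I_d)$ noise. Let $f$ be $L$-smooth with initial gap $\Delta$. Finding an $\epsilon$-stationary point takes $\Omega(T(1+d\sigma^2/\epsilon^2))$ gradients if $T=L\Delta/\epsilon^2$ is large and $d\gtrsim\log^2T$. If $f$ is $\mu$-PŁ, reaching error $\epsilon\ll\Delta$ takes $\Omega(\kappa d\sigma^2/(\mu\epsilon))$ gradients if $\kappa=L/\mu$ is large and $d\gtrsim\log^2\kappa$. Earlier bounds of these orders for general algorithms use noise tailored to the objective, in polynomially large dimension.

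## 1 Introduction

We study the minimization of an $L$-smooth non-convex function $f:\mathbb R^d\to\mathbb R$ from noisy gradients. The standard method is mini-batch stochastic gradient descent (SGD). Orvieto and Lucchi [15] replace its noise by a Gaussian, pass to a stochastic differential equation, and prove rates for general learning rates and batch sizes. Suppose the noise covariance has spectral norm at most $\sigma^2$ and the initial gap is $\Delta$. With a tuned schedule and $n$ gradients, the noise terms of their Theorems 1 and 3 are of order

$$\sqrt{\frac{L\Delta\,d\sigma^2}{n}}\quad\text{for }\mathbb E\|\nabla f\|^2,\qquad\qquad \frac{L\,d\sigma^2}{\mu^2n}\quad\text{for }\mathbb E[f-f^\star]\text{ under the PŁ condition.}$$

There is reason to hope for better. The known lower bounds for general algorithms [2, 14] use an adversarial oracle, whose noise knows which direction the algorithm needs next and conceals it. Isotropic Gaussian noise knows nothing about the objective, and every sample carries some information about every direction. Moreover, a diffusion evaluates the gradient at infinitely many points, so it escapes any argument whose dimension must grow with the number of queries.

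We prove that neither rate can be improved, provided that $d$ is at least a squared logarithm of the problem parameters. We proceed as follows.

1. In Sec. 2 we define the Gaussian oracle and relate it to the diffusion model of [15].
2. In Sec. 3.1 we give matching lower bounds for this model under every schedule, monotone or not.
3. In Sec. 3.2 we give the same bounds for all randomized algorithms that use the Gaussian oracle. These are our main results.
4. In Sec. 4 we describe the hard objective, a smooth binary counter, and compare fresh sampling with variance reduction.

In this range of dimensions, the Gaussian assumption of [15] therefore loses nothing in the worst case: the leading noise terms are forced by the landscape itself.

## 2 Models of Gaussian gradient noise

We start at $x_0=0$ and write $f^\star=\min f$. The letters $c,C$ denote positive universal constants, which may change between occurrences. We use two conditions.

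**(H)** $f$ is $\mathcal C^3$ and $L$-smooth, its third derivative is bounded, and $f(0)-f^\star\le\Delta$.

**(HPŁ)** $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^\star)$ for all $x$. We set $\kappa=L/\mu$.

**i) The Gaussian oracle.** An *algorithm with $n$ queries* chooses points $q_1,\dots,q_n$ and receives

$$\mathcal G_k=\nabla f(q_k)+\sigma Z_k,\qquad Z_k\sim\mathcal N(0,I_d)\text{ independent.}\tag{GO}$$

Each query, and the output $\hat x$, is a measurable function of the earlier answers and a random seed. The algorithm knows all parameters, and its memory and computation are unrestricted. A mini-batch of size $b$ counts as $b$ queries.

**ii) The diffusion model.** With volatility $\sigma I_d$, the mini-batch perturbed gradient flow of [15] is

$$dX(s)=-\psi(s)\nabla f(X(s))\,ds+\psi(s)\sqrt{h/b(s)}\,\sigma\,dB(s).\tag{MB-PGF}$$

Here $h\psi(s)$ is the learning rate and $b(s)$ is the batch size. We allow any $h>0$ and any positive continuous deterministic $\psi,b$. The number of gradients used by time $t$ is $n=h^{-1}\int_0^tb(s)\,ds$.

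Taking the gradient count $u$ as the clock turns the equation into

$$dY(u)=-\eta(u)\big(\nabla f(Y(u))\,du+\sigma\,d\tilde B(u)\big),\qquad 0\le u\le n,\tag{1}$$

where $\eta=h\psi/b$ and $\tilde B$ is a Brownian motion. The Euler scheme for (1) with $n'$ equal steps is an algorithm with $n'$ queries and noise variance $\sigma^2n'/n$. A lower bound for (GO) thus transfers to MB-PGF if it survives multiplying $n$ and $\sigma^2$ by the same large factor, with $d$ fixed.

## 3 Matching lower bounds in continuous and discrete time

### 3.1 Bounds in continuous time

Fix $\sigma>0$, a schedule and a horizon $t$, with gradient count $n$. Let $\tilde t\in[0,t]$ be a deterministic time, or a random time independent of $B$.

**Theorem 1.** *Let $d\ge C\log^2\!\big(2+\frac{nL\Delta}{d\sigma^2}\big)$. There is an $f$ satisfying **(H)** for which the solution of MB-PGF obeys*
$$\mathbb E\|\nabla f(X(\tilde t))\|^2\ge c\min\Big\{L\Delta,\ \sqrt{L\Delta\,d\sigma^2/n}\Big\}.$$

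**Theorem 2.** *Let $\kappa\ge C$ and $d\ge C\log^2\kappa$. There is an $f$ satisfying **(H)**, **(HPŁ)** for which the solution of MB-PGF obeys*
$$\mathbb E[f(X(\tilde t))-f^\star]\ge c\min\Big\{\Delta,\ \frac{L\,d\sigma^2}{\mu^2n}\Big\}.$$

*Proof.* We apply Thms. 3 and 4 below to Euler schemes for (1) and pass to the limit. See App. C.2. ∎

**Tightness.** Take $b=\psi=1$ and $h=\sqrt{2\Delta/(nLd\sigma^2)}$. Then Theorem 1 of [15] bounds the expected squared gradient at a uniform time by $\sqrt{2L\Delta d\sigma^2/n}$. With $b=1$ and $\psi(s)=1/(1+\mu s)$, their Theorem 3 bounds the final error by
$$\frac{\Delta}{(1+\mu hn)^2}+\frac{Ld\sigma^2}{2\mu^2n}.$$
Under our dimension conditions, no schedule improves either noise term by more than a constant. This includes warm restarts and cyclic batch sizes.

### 3.2 Bounds in discrete time, for all algorithms

The next theorem also allows a prescribed bound $L_2$ on the third derivative. The choice $L_2=\infty$ gives the class **(H)** and $T=L\Delta/\epsilon^2$.

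**Theorem 3.** *Let $L_2\in(0,\infty]$ and $T=\Delta\min\{L,\sqrt{L_2\epsilon}\}/\epsilon^2$. Assume $T\ge C$ and $d\ge C\log^2T$. There is a random $f$, satisfying **(H)** and $\|\nabla^3f\|\le L_2$, with the following property. For every $\sigma\ge0$, every algorithm with*
$$n\le c\,T\Big(1+\frac{d\sigma^2}{\epsilon^2}\Big)$$
*queries to (GO) has $\|\nabla f(\hat x)\|\ge2\epsilon$ with probability at least $3/5$.*

**Theorem 4.** *Assume $\kappa\ge C$, $d\ge C\log^2\kappa$ and $0<\epsilon\le c\Delta$. There is a random $f$, satisfying **(H)** and **(HPŁ)**, with the following property. For every $\sigma\ge0$, every algorithm with*
$$n\le c\,\kappa\Big(1+\frac{d\sigma^2}{\mu\epsilon}\Big)$$
*queries to (GO) has $f(\hat x)-f^\star\ge2\epsilon$ with probability at least $3/5$.*

*Proof.* Both theorems rescale one objective. We build it in App. A, bound the information that queries reveal in App. B, and rescale in App. C.1. ∎

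The law of $f$ depends neither on the algorithm nor on $n$ or $\sigma$. By averaging, each algorithm has expected error above $\epsilon$ on some fixed $f$.

| Condition | Goal | Lower bound (this paper) | Upper bound (SGD) |
|---|---|---|---|
| **(H)** | $\mathbb E\Vert\nabla f\Vert\le\epsilon$ | $\frac{L\Delta}{\epsilon^2}+\frac{L\Delta d\sigma^2}{\epsilon^4}$ | $\frac{L\Delta}{\epsilon^2}+\frac{L\Delta d\sigma^2}{\epsilon^4}$ |
| **(H)**, **(HPŁ)** | $\mathbb E[f-f^\star]\le\epsilon$ | $\kappa+\frac{\kappa d\sigma^2}{\mu\epsilon}$ | $\kappa\log\frac\Delta\epsilon+\frac{\kappa d\sigma^2}{\mu\epsilon}$ |

*Table 1: Number of queries to (GO), up to universal constants, under the assumptions of Thms. 3 and 4.*

**Upper bounds.** The first is due to [10]. The second follows from the standard PŁ recursion [9, 12, 15]. With step $1/L$ and batch size $b_k$, the expected gap obeys
$$e_{k+1}\le(1-1/\kappa)e_k+\frac{d\sigma^2}{2Lb_k}.$$
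Put $\Delta_k=\Delta(1-\frac1{2\kappa})^k$ and $b_k=\max\{1,\lceil d\sigma^2/(\mu\Delta_k)\rceil\}$. Induction gives $e_k\le\Delta_k$, and summing the $b_k$ gives the entry in the table.

The PŁ bounds match whenever the noise term dominates. We do not address the logarithm in the noiseless term, for which see [20]. When $L_2\le L^2/\epsilon$, the noise term of Thm. 3 is $\Delta\sqrt{L_2}\,d\sigma^2\epsilon^{-7/2}$, which is the leading term attained in [7].

**Earlier lower bounds (designed noise).** Arjevani et al. [2] proved the $\epsilon^{-4}$ bound under a constraint on the total variance. Their oracle reveals the next link of a chain only with small probability, and their dimension is polynomial in $1/\epsilon$. Peng et al. [17, Sec. 2] describe a 2026 extension by Jin to bounded noise, built from weakly biased signs. Under the PŁ condition, Masiha et al. [14] match the variance term of SGD with a probabilistic zero chain, and Ou and Wang [16] treat heavy tails. These results choose the noise as part of the hard instance, so they do not apply to (GO).

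**Earlier lower bounds (Gaussian or no noise).** Drori and Shamir [8] obtain $\epsilon^{-4}$ with Gaussian noise, but for the iterates of SGD. For general algorithms under (GO), the noise-dependent bounds we know come from convex estimation problems, as in [18]. Up to logarithms they are of order $d\sigma^2/\epsilon^2$ and $d\sigma^2/(\mu\epsilon)$. Thms. 3 and 4 gain the factors $T$ and $\kappa$, and to our knowledge both are new.

For $\sigma=0$, Thm. 3 gives the randomized first-order bound of Carmon et al. [6] in dimension $O(\log^2T)$, where they need dimension polynomial in $T$. In fixed dimension, faster methods are known when exact values and gradients are available [5, 19].

## 4 Insights from the construction

### 4.1 A counter in place of a chain

This subsection is motivation and is not used in the proofs. Normalize the smoothness and the target gradient to one. We want to hide $N$ directions so that they must be learned in order, each at a cost of $d\sigma^2$ samples.

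In the chain of [6], a link is triggered when the query has inner product of order one with a hidden direction. Queries can have norm $\sqrt N$, so a correlation of $N^{-1/2}$ is enough. Gaussian samples provide this correlation about $N$ times sooner than a constant one. We therefore want links that respond only to *constant correlation*, and whose hints have bounded gradient. Such a link lives at unit length scale, where smoothness lets it control only a unit of function value. Yet the objective has to descend by $N$.

A binary counter resolves this conflict. Digit $\ell$ is stored in a block of coordinates at length scale $2^{\ell/2}$, which is enough to control a drop of $2^\ell$. The digit is on when its block points along a secret direction, its *key*. Every carry gives the lower digits fresh keys. The lowest digit occupies half of the coordinates, and its key must be learned anew $N/2$ times.

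Several ingredients have precedents. Counters produce long descent paths in combinatorial optimization [13], and hidden random paths give lower bounds for local search [1]. Sequentially revealed directions are central to [2, 6]. The wall functions of [4] also prevent large queries from exploiting small correlations.

### 4.2 The cost of fresh samples

The oracle (GO) samples the functions $f+\sigma\langle Z,\cdot\rangle$. Suppose one sample could be evaluated at two points, as in SVRG [11] and in the variance-reduced model of [15]. Gradient differences would then be exact.

For $n$ divisible by four, spend $n/2$ queries to estimate $\nabla f(0)$. The error $e$ satisfies $\mathbb E\|e\|^2=2d\sigma^2/n$. Two more queries then give $\nabla f(x)+e$ at any $x$, and a step of size $1/L$ changes $f$ by at most $(\|e\|^2-\|\nabla f(x)\|^2)/(2L)$. Under **(HPŁ)**, the remaining $n/4$ steps yield
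$$\mathbb E[f-f^\star]\le(1-1/\kappa)^{n/4}\Delta+\frac{d\sigma^2}{\mu n}.$$
This calculation is standard. Thm. 4 shows that, for large $n$ and under its assumptions on $\kappa$ and $d$, every method using fresh samples is worse by a factor of order $\kappa$.

## 5 Conclusion

We showed that the noise terms in the smooth and PŁ rates of Orvieto and Lucchi are minimax optimal under isotropic Gaussian noise, from polylogarithmic dimension on. The bounds concern gradient information only. They are worst-case statements: the objective is rescaled with $\epsilon$, and in the PŁ case its third derivative grows as $\epsilon\to0$. We do not know whether the squared logarithm in the dimension can be replaced by a single one. We also leave open the corresponding question for weakly-quasi-convex objectives.

## References

[1] D. Aldous. Minimization algorithms and random walk on the d-cube. *Ann. Probab.*, 1983.

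[2] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

[3] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

[4] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*, 2019.

[5] S. Bubeck, D. Mikulincer. How to trap a gradient flow. *COLT*, 2020.

[6] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

[7] A. Cutkosky, H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.

[8] Y. Drori, O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.

[9] M. Friedlander, M. Schmidt. Hybrid deterministic-stochastic methods for data fitting. *SIAM J. Sci. Comput.*, 2012.

[10] S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.

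[11] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

[12] H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition. *ECML PKDD*, 2016.

[13] V. Klee, G. Minty. How good is the simplex algorithm? In *Inequalities III*, 1972.

[14] S. Masiha, N. Kiyavash, P. Thiran. Sharp first-order lower bounds under α-Polyak-Łojasiewicz conditions. arXiv:2606.28278, 2026.

[15] A. Orvieto, A. Lucchi. Continuous-time models for stochastic optimization algorithms. *NeurIPS*, 2019. arXiv:1810.02565.

[16] W. Ou, X. Wang. Tight heavy-tailed complexity bounds for optimizing Polyak-Łojasiewicz objectives. arXiv:2609.03990, 2026.

[17] Y. Peng, Z. Tang, W. Jia. Dense weak hiding: closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

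[18] M. Raginsky, A. Rakhlin. Information-based complexity, feedback and dynamics in convex programming. *IEEE Trans. Inf. Theory*, 2011.

[19] S. Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.*, 1993.

[20] P. Yue, C. Fang, Z. Lin. On the lower bound of minimizing Polyak-Łojasiewicz functions. *COLT*, 2023.

# Appendix

## A The hard objective

Throughout, $N=2^J$ with $J\ge15$. Derivatives are measured in the operator norm of multilinear forms.

### A.1 One digit

Fix a unit vector $v$ and a scale $r$ with $16\le r\le N/10-1$. For a vector $y$ of the same dimension, write $\rho=\|y\|$ and, if $y\ne0$, $\gamma=\langle y,v\rangle/\rho$. Fix a non-decreasing $\mathcal C^\infty$ function $\Gamma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Set
$$\phi(\rho)=\int_0^\rho\Gamma(u-1)\Gamma(r+1-u)\,du,\qquad\chi(\gamma)=8(2\gamma-1)_+^4.$$
Thus $\phi=0$ on $[0,1]$, $\phi'=1$ on $[2,r]$, and $\phi'=0$ on $[r+1,\infty)$. Also $\phi\le\min\{\rho,r\}$, and $\phi$ is concave on $[2,\infty)$. Define

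$$\begin{aligned}
\text{the bowl}\quad&\beta(\rho)=\sqrt{1+\rho^2}-1+\rho^2/(2N),\\
\text{the pointer}\quad&P(y)=32\big(1+\langle y,v\rangle/\sqrt{1+\rho^2}\big),\\
\text{the ramp}\quad&R(y)=\phi(\rho)\chi(\gamma),\\
\text{the switch}\quad&S(y)=\Gamma(2\rho/r-1)\,\Gamma(8\gamma-6),
\end{aligned}$$

with $R(0)=S(0)=0$. These functions are $\mathcal C^3$, with $P\in[0,64]$, $R\in[0,8r]$ and $S\in[0,1]$. For $p=1,2,3$,
$$\|\nabla^pP\|\le C,\qquad\|\nabla^pR\|\le C,\qquad\|\nabla^pS\|\le Cr^{-p}.\tag{2}$$
The last two bounds hold because $\|\nabla^p\gamma\|\le C\rho^{-p}$ and $\|\nabla^p\rho\|\le C\rho^{1-p}$, while $R$ vanishes for $\rho\le1$ and $S$ vanishes for $\rho\le r/2$.

The functions $P,R,S$ are non-decreasing in $\gamma$, and $R,S$ are non-decreasing in $\rho$. We have $\partial_\rho P=32\gamma(1+\rho^2)^{-3/2}$. Any function $g$ of $(\rho,\gamma)$ satisfies
$$\|\nabla g\|^2=(\partial_\rho g)^2+(1-\gamma^2)(\partial_\gamma g/\rho)^2.\tag{3}$$
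We also record the following bounds:
$$\beta\le N\beta'^2;\qquad\beta'\le1.1\ \text{ if }\rho\le r+1;\qquad\beta'\ge0.99\text{ and }|\partial_\rho P|\le\tfrac1{16}\ \text{ if }\rho\ge8;\tag{4}$$
$$\partial_\gamma R/\rho\ge5\quad\text{if }8\le\rho\le r+1\text{ and }\gamma\ge3/4.\tag{5}$$
The first follows from $\beta\le\rho\beta'$ and $\beta'\ge\rho/N$. The last follows from $\phi\ge\rho-3$ and $\chi'\ge8$ in the stated range.

**Lemma 1.** *Let $g=\beta-R-AS-\omega P$, with constants $A\ge0$ and $\omega\in[0,1]$. Suppose that either $0<S(y)<1$, or $S(y)=0$ and $\omega=1$. Then $\|\nabla g(y)\|\ge2/5$.*

*Proof.* If $\rho\le8$, then $S(y)=0$ and so $\omega=1$. At $y=0$ the gradient is $-32v$. For $y\ne0$ we use (3) in three cases.

*Case $\gamma\ge7/8$.* Since $S<1$, we have $\rho<r$. If $\rho\ge2$, then $\partial_\rho R=\chi(\gamma)\ge2.5$. If $\rho<2$, then $\omega\,\partial_\rho P\ge28\cdot5^{-3/2}\ge2.5$. Either way $\partial_\rho g\le-1$.

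*Case $\gamma<7/8$ and $\rho\le8$.* If $|\gamma|\le7/8$, then $\sqrt{1-\gamma^2}\ge0.48$ and $-\partial_\gamma g/\rho\ge32/\sqrt{65}$, so $\|\nabla g\|\ge1$. If $\gamma<-7/8$, then
$$\partial_\rho g\ge\rho(1+\rho^2)^{-1/2}+28(1+\rho^2)^{-3/2}\ge0.7.$$

*Case $\gamma<7/8$ and $\rho>8$.* If $\gamma\le3/4$ or $\rho\ge r+1$, then $\partial_\rho S=0$ and $\partial_\rho R\le1/2$. Hence $\partial_\rho g\ge0.99-\frac12-\frac1{16}>\frac25$. Otherwise (5) gives $\|\nabla g\|\ge5\cdot0.48$. ∎

**Lemma 2.** *The function $g_0=\beta-R$ has a negative minimum, attained at a point where $S=1$. If $S(y)=1$ and $\rho\le r+1$, then $g_0(y)-\min g_0\le CN\|\nabla g_0(y)\|^2$.*

*Proof.* Write $g_0=u(\rho)+\phi(\rho)(8-\chi(\gamma))$ with $u=\beta-8\phi$. Note that $0\le8-\chi(\gamma)\le64(1-\gamma)$.

The function $u$ is at least $-8$ on $[0,2]$ and decreases on $[2,r]$. Moreover $u(r)\le1.1r-8(r-2)<-8$. So $u$ is minimized at some $\rho^\star\ge r$, and $g_0$ is minimized at $\rho^\star v$, where $S=1$.

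Now let $S(y)=1$ and $\rho\le r+1$. Then $\rho\ge8$ and $\gamma\ge3/4$, so (3) and (5) give $1-\gamma\le\|\nabla g_0\|^2/25$. Since $1-\gamma\le\sqrt{1-\gamma}$,
$$|u'(\rho)|\le\|\nabla g_0\|+64(1-\gamma)\le C\|\nabla g_0\|.$$
On $[2,\infty)$ we have $u''\ge1/N$. Therefore
$$g_0(y)-\min g_0\le\tfrac N2u'(\rho)^2+64r(1-\gamma)\le CN\|\nabla g_0\|^2.\qquad∎$$

### A.2 The counter

Split $x\in\mathbb R^d$ into blocks $y_0,\dots,y_J$, whose dimensions we choose in App. B. Write $\nabla_\ell$ for differentiation in block $\ell$. Set
$$r_\ell=16\cdot2^{\ell/2},\qquad E_{-1}=64,\qquad E_\ell=2E_{\ell-1}+8r_\ell.$$
Then $128\cdot2^\ell\le E_\ell\le600\cdot2^\ell$, and every $r_\ell$ with $0\le\ell\le J$ is an admissible scale.

**Nodes.** The nodes are the integers $i=1,\dots,N$. The level $\ell(i)$ is the largest $\ell$ such that $2^\ell$ divides $i$. Node $i$ has a unit *key* $v_i$ in block $\ell(i)$. Let $P_i,R_i,S_i$ be the functions of App. A.1 on that block, with key $v_i$ and scale $r_{\ell(i)}$. Outside the cone
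$$K_i=\big\{x:\langle y_{\ell(i)},v_i\rangle>\tfrac12\|y_{\ell(i)}\|\big\},$$
the functions $R_i,S_i$ and their gradients vanish.

**Tree.** A node $i<N$ of level $\ell$ has left child $i^-=i-2^{\ell-1}$ and right child $i^+=i+2^{\ell-1}$. The root $N$ has only the left child $N^-=N/2$. The leaves are the half-integers $\frac12,\dots,N-\frac12$, to which we give level $-1$. This is a binary search tree. In particular, the path from the root to leaf $i-\frac12$ turns left at $i$ and, if $i\ge2$, turns right at $i-1$.

**Objective.** Put $W_{i-1/2}=P_i$ at the leaves, and let $W_{N^+}$ denote the constant $E_{J-1}$. For a node $i$ of level $\ell$, define
$$W_i=R_i+(1-S_i)\,W_{i^-}+S_i\,(E_{\ell-1}+W_{i^+}).\tag{6}$$
By induction, $0\le W_i\le E_{\ell(i)}$. The hard objective is
$$F(x)=\sum_{\ell=0}^J\beta(\|y_\ell\|)-W_N(x).$$

**Weights.** The weight $w_a$ of a vertex $a$ is a product along the path from the root to $a$. It has a factor $1-S_i$ for each left turn at a node $i$, and a factor $S_i$ for each right turn. The weights at level $\ell$ depend only on blocks above $\ell$, and their sum is at most one. Unfolding (6) gives, for $0\le\ell\le J$,
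$$W_N=(\text{a function of the blocks above }\ell)+\sum_{i:\,\ell(i)=\ell}w_iW_i.\tag{7}$$

The remaining lemmas of this appendix hold for every choice of keys.

**Lemma 3 (smoothness).** *$F$ is $\mathcal C^3$, with $\|\nabla^2F\|\le C$ and $\|\nabla^3F\|\le C$. Moreover $\|\nabla W_N\|\le C\sqrt N$, and $\|\nabla w_a\|\le C$ for every vertex $a$.*

*Proof.* Let $D$ differentiate $p_j$ times in block $j$, where $\sum_jp_j\le3$. For each level $\ell$,
$$\sum_{a\text{ of level }\ell}\|Dw_a\|\le C\prod_jr_j^{-p_j}.\tag{8}$$
To see this, sum over the tree from the bottom up. The factors of a weight depend on distinct blocks. At a node of level $j$, the two factors sum to $1$ if $p_j=0$. If $p_j>0$, the norms of their derivatives sum to at most $Cr_j^{-p_j}$, by (2). The second case occurs at no more than three levels, which proves (8).

Since $\sum_j1/r_j\le C$, it follows that $\sum_a\|\nabla^pw_a\|\le C$ at each level, for $p\le3$.

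The recursion (6) is affine in the pointers. Hence $W_N=U_N+V$, where $V=\sum_iw_{i-1/2}P_i$ and the $U_i$ solve (6) with all pointers replaced by zero. By (2) and the last bound, the first three derivatives of $V$ are bounded by $C$.

For a node $i$ of level $\ell$, the functions $U_{i^\pm}\in[0,E_{\ell-1}]$ depend only on blocks below $\ell$. Thus, for $p=1,2,3$,
$$\|\nabla_\ell^pU_i\|\le\|\nabla^pR_i\|+2E_{\ell-1}\|\nabla^pS_i\|\le C(1+r_\ell^{2-p}).$$
To bound a mixed derivative of $U_N$, apply the analogue of (7) at the lowest differentiated block. Derivatives in higher blocks fall on the weights, so (8) gives the following.

- We have $\|\nabla_\ell U_N\|\le Cr_\ell$. Hence $\|\nabla U_N\|\le C\sqrt N$.
- For $\ell\le\ell'$, we have $\|\nabla_{\ell'}\nabla_\ell U_N\|\le Cr_\ell/r_{\ell'}=C2^{-(\ell'-\ell)/2}$. The symmetric matrix of block norms has bounded row sums, so $\|\nabla^2U_N\|\le C$.
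- A third-order block has norm at most $C$ if its three indices agree. Otherwise its norm is at most $C/r_{\ell'}$, where $\ell'$ is its largest index. The diagonal blocks form a tensor of norm at most $C$, and the others contribute at most $C\sum_{\ell'}(\ell'+1)^2/r_{\ell'}\le C$.

Finally, the bowls act on separate blocks and have bounded second and third derivatives. ∎

**Lemma 4 (no spurious stationary points).** *If $S_N(x)<1$, then $\|\nabla F(x)\|\ge2/5$.*

*Proof.* Walk down from the root. Turn left at a node whose switch equals $0$, turn right if it equals $1$, and stop otherwise.

If the walk stops at a node $i$, then $w_i=1$ and $0<S_i<1$. If it reaches a leaf $i-\frac12$, then $w_{i-1/2}=1$, and therefore $w_i=1$ and $S_i=0$. In both cases put $\ell=\ell(i)$. By (7), $\nabla_\ell W_N=\nabla_\ell W_i$ at $x$.

The leaves below $i$ carry pointers $P_j$ with $i-2^\ell<j\le i+2^\ell$. Among these indices only $j=i$ has level $\ell$. Hence
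$$\nabla_\ell W_i=\nabla R_i+A\,\nabla S_i+\omega\,\nabla P_i,$$
where $A=E_{\ell-1}+W_{i^+}(x)-W_{i^-}(x)\ge0$ and $\omega=w_{i-1/2}(x)\in[0,1]$. Lemma 1 applies in both cases and gives $\|\nabla_\ell F(x)\|\ge2/5$. ∎

**Lemma 5 (gap and PŁ inequality).** *$F$ attains its minimum $F^\star$, and:*

1. *$F(0)-F^\star\le CN$;*
2. *if $x\notin K_N$, then $F(x)-F^\star\ge64N$ and $\|\nabla F(x)\|\ge2/5$;*
3. *$F(x)-F^\star\le CN\|\nabla F(x)\|^2$ for all $x$.*

*Proof.* Let $g_0=\beta-R_N$ on block $J$, and put
$$\tilde F(x)=\sum_{\ell<J}\beta(\|y_\ell\|)+g_0(y_J)-2E_{J-1}.$$
By (6), $F-\tilde F=(1-S_N)(2E_{J-1}-W_{N/2})\ge0$. Where $S_N=1$, this difference is at its minimum, so $F$ and $\tilde F$ have the same value and gradient there. By Lemma 2, $F$ attains its minimum, and $F^\star=\min g_0-2E_{J-1}\le-2E_{J-1}$.

Claim 1 follows from $F(0)\le0$ and $F\ge-E_J$.

Outside $K_N$ we have $W_N=W_{N/2}\le E_{J-1}$. So $F-F^\star\ge E_{J-1}\ge64N$ there. With Lemma 4, this proves claim 2.

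For claim 3, call block $\ell$ *far* if $\|y_\ell\|>r_\ell+1$. In a far block, all ramps and switches have zero radial derivative. By (4), the pointers contribute at most $1/16$ in total, since their weights sum to at most one. Hence
$$\|\nabla_\ell F\|\ge\beta'(\|y_\ell\|)-\tfrac1{16}\ge\tfrac12\beta'(\|y_\ell\|)>\tfrac25,\qquad\text{so}\quad\beta(\|y_\ell\|)\le4N\|\nabla_\ell F\|^2.$$
The bowls of the other blocks sum to at most $C\sqrt N$. Therefore $F-F^\star\le CN+4N\|\nabla F\|^2$. This proves claim 3 wherever $\|\nabla F\|\ge2/5$.

At any other point, no block is far, and $S_N=1$ by Lemma 4. We may then replace $F$ by $\tilde F$. The claim follows from Lemma 2 and $\beta\le N\beta'^2$. ∎

### A.3 Truncations

For $0\le i\le N$, let $F^{(i)}$ be obtained from $F$ by replacing $R_j$ and $S_j$ by zero for all $j>i$.

**Lemma 6.** *There is a universal constant $G\ge1$ with the following properties.*

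1. *$\|\nabla F-\nabla F^{(i)}\|\le G\sqrt N$ everywhere. The difference is zero outside $\bigcup_{j>i}K_j$.*
2. *For $1\le i\le N$, the function $F^{(i-1)}$ depends only on $v_1,\dots,v_i$. Replacing $v_i$ by $0$ changes $\nabla F^{(i-1)}$ by at most $G$ at every point.*

*Proof.* The proof of Lemma 3 uses only the ranges of the building blocks and the bounds (2). It therefore applies to each truncation, which gives the first bound. The difference vanishes off the cones because $W_N$ is a polynomial in the $P_j,R_j,S_j$, and the deleted functions vanish there together with their gradients.

In $F^{(i-1)}$, a key $v_j$ with $j\ge i$ can enter only through the term $w_{j-1/2}P_j$. If $j>i$, this weight contains the deleted factor $S_{j-1}$, so it is zero. If $j=i$, the truncated weight $w$ depends only on earlier keys. The dependence on $v_i$ is then
$$-32\,w\,\frac{\langle y_{\ell(i)},v_i\rangle}{\sqrt{1+\|y_{\ell(i)}\|^2}}.$$
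Its gradient is bounded because $0\le w\le1$ and $\|\nabla w\|\le C$. ∎

## B The cost of learning the keys

Give each of the blocks $1,\dots,J$ dimension $m=\lfloor d/(2J)\rfloor$. Give block $0$ the remaining $d-Jm\ge d/2$ coordinates. Draw the keys independently and uniformly from the unit spheres of their blocks.

We use three standard facts.

- If $v$ is uniform on the unit sphere of $\mathbb R^p$ and $y$ is fixed, then $\mathbb P(\langle y,v\rangle>\|y\|/2)\le e^{-p/8}$ [3, Lemma 2.2].
- Suppose two adaptive experiments differ only in the means of their Gaussian answers, which have covariance $\sigma^2I_d$. Their Kullback-Leibler divergence is $1/(2\sigma^2)$ times the expected sum of the squared differences of the means. The expectation is taken under the first experiment.
- For probability measures $\mathbb P,\mathbb Q$ and an event $A$, we have $\mathbb P(A)\log(1/\mathbb Q(A))\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2$.

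**Proposition 1.** *There are universal constants $c_1,C_1>0$ such that the following holds for $d\ge C_1J^2$ and $\sigma\ge0$. Every algorithm with $n\le c_1N(1+d\sigma^2)$ queries to (GO) for $F$ satisfies $\mathbb P(\hat x\in K_N)\le2/5$.*

*Proof.* Set
$$\alpha=\frac1{256G^2},\qquad c_1=\frac\alpha{10},\qquad\delta=\frac1{100G^2N^2},\qquad M=\lfloor\delta\sigma^2\rfloor+1.$$
The condition on $d$ gives $m\ge C_1J/4$ and $m\ge\sqrt{C_1d}/4$. By taking $C_1$ large, we can therefore make $N^4d\,e^{-m/8}$ smaller than any prescribed constant. We can also ensure that $d/\delta\le e^{d/32}$ and $d\ge400$.

When $\sigma$ is large, the algorithm may have enough queries to hit every cone by chance. We therefore regard a key as found only after $M$ hits. Put $\tau_0=0$. Let $\tau_i$ be the $M$-th index $k\in(\tau_{i-1},n]$ with $q_k\in K_i$, or $\infty$ if there is no such index.

The *lazy oracle* answers query $k$ with
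$$\nabla F^{(I_k)}(q_k)+\sigma Z_k,\qquad I_k=\max\{i:\tau_i\le k\}.$$
Unless stated otherwise, probabilities in Steps 1–4 refer to this oracle. Write $q_{n+1}=\hat x$.

**Step 1: later keys are hit only by chance.** Fix $j\ge2$ and $k\le n+1$. On the event $\{\tau_{j-1}\ge k\}$, the first $k-1$ answers use truncations of index at most $j-2$. By Lemma 6, this event and the value of $q_k$ on it are determined by the seed, the noise and $v_1,\dots,v_{j-1}$. Hence
$$\mathbb P(\tau_{j-1}\ge k,\ q_k\in K_j)\le e^{-m/8}.\tag{9}$$

**Step 2: the lazy oracle is close to the true one.** Call answer $k$ *wrong* if $\nabla F^{(I_k)}(q_k)\ne\nabla F(q_k)$. By Lemma 6, this requires $q_k\in K_j$ for some $j$ with $\tau_j>k$. For each $j$, at most $M-1$ such indices satisfy $k>\tau_{j-1}$. The others are covered by (9). So the expected number of wrong answers is at most
$$N(M-1)+nNe^{-m/8}.$$

We claim that the joint laws of keys, seed and answers under the two oracles are within $1/10$ in total variation.

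If $M=1$, then $\sigma^2<1/\delta$. Run both oracles with the same randomness. They agree until the first wrong answer, and the probability that one occurs is at most $N^2(1+d/\delta)e^{-m/8}\le1/10$.

If $M\ge2$, then $\sigma^2\ge1$, so $n/\sigma^2\le2Nd$. The divergence of the lazy law from the true law is at most
$$\frac{G^2N}{2\sigma^2}\big(N\delta\sigma^2+nNe^{-m/8}\big)\le\frac1{200}+G^2N^3d\,e^{-m/8}\le\frac1{50}.$$
Pinsker's inequality proves the claim.

**Step 3: each key of the lowest digit is expensive.** Put $D=\lfloor\alpha d\sigma^2\rfloor$. Call an odd node $i$ *fast* if $\tau_i\le n$ and $\tau_i-\tau_{i-1}\le D$. We show that
$$\mathbb P(i\text{ is fast})\le1/8.\tag{10}$$
If $D=0$, no node is fast. So assume $D\ge1$, which implies $\sigma>0$.

Condition on $\tau_{i-1}=k\le n$, on the seed, on $v_1,\dots,v_{i-1}$, and on all answers with index less than $k$. As in Step 1, none of these involves $v_i$. So $v_i$ is still uniform, and the remaining noise is independent of it.

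Consider two ways to continue, up to the choice of query $\min\{k+D,n\}$.

- Under $\mathbb P'$, all answers use $F^{(i-1)}$.
- Under $\mathbb Q'$, all answers use $F^{(i-1)}$ with $v_i$ replaced by $0$.

Both are joint laws of $v_i$ and at most $D$ answers. Let $A$ be the event that at least $M$ of the queries with index in $(k,\min\{k+D,n\}]$ lie in $K_i$. The first continuation agrees with the lazy oracle up to the choice of query $\tau_i$. So the conditional probability that $i$ is fast equals $\mathbb P'(A)$.

By Lemma 6,
$$\mathrm{KL}(\mathbb P'\|\mathbb Q')\le\frac{DG^2}{2\sigma^2}\le\frac d{512}.$$
Under $\mathbb Q'$ the queries are independent of $v_i$. Since $i$ is odd, $v_i$ lies in block $0$, which has dimension at least $d/2$. Markov's inequality and $M>\delta\sigma^2$ give
$$\mathbb Q'(A)\le\frac DM\,e^{-d/16}\le\frac d\delta\,e^{-d/16}\le e^{-d/32}.$$
Hence $\mathbb P'(A)\le\frac1{16}+\frac{32\log2}d\le\frac18$, which proves (10).

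**Step 4: counting.** We have $D+1\ge\alpha(1+d\sigma^2)/2$, so $n\le N(D+1)/5$.

Suppose $\tau_{N-1}\le n$. Then all $N/2$ odd nodes have $\tau_i\le n$, and each one that is not fast uses at least $D+1$ queries. So at least $N/4$ of them are fast. By (10), the expected number of fast nodes is at most $N/16$. Thus $\mathbb P(\tau_{N-1}\le n)\le1/4$.

Now apply (9) with $j=N$ and $k=n+1$. Under the lazy oracle, $\mathbb P(\hat x\in K_N)\le\frac14+e^{-m/8}$. By Step 2, the probability under the true oracle is at most $\frac14+e^{-m/8}+\frac1{10}\le\frac25$. ∎

## C Proofs of the theorems

### C.1 Discrete time

Let $C_0\ge1$ bound all the constants in Lemmas 3 and 5. For $a,\lambda>0$, put
$$f(x)=\frac{\lambda^2}a\,F\Big(\frac{ax}\lambda\Big).$$
Then
$$\|\nabla^2f\|\le C_0a,\qquad\|\nabla^3f\|\le\frac{C_0a^2}\lambda,\qquad f(0)-f^\star\le\frac{C_0N\lambda^2}a,\qquad f-f^\star\le\frac{C_0N}a\|\nabla f\|^2.$$
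The oracle for $f$ with noise level $\sigma$ is equivalent to the oracle for $F$ with noise level $\sigma/\lambda$. Suppose that $J\ge15$, $d\ge C_1J^2$ and
$$n\le c_1N(1+d\sigma^2/\lambda^2).\tag{11}$$
By Proposition 1 and Lemma 5, with probability at least $3/5$ we have
$$\|\nabla f(\hat x)\|\ge\frac{2\lambda}5\qquad\text{and}\qquad f(\hat x)-f^\star\ge\frac{64N\lambda^2}a.\tag{12}$$

*Proof of Theorem 3.* Take $\lambda=5\epsilon$ and $a=\min\{L,\sqrt{L_2\epsilon}\}/C_0$. Let $N$ be the largest power of two that is at most $T/(25C_0^2)$. Then $f$ satisfies **(H)** and $\|\nabla^3f\|\le L_2$.

For $C$ large, the assumptions give $J\ge15$ and $d\ge C_1J^2$. For $c$ small, the query budget implies (11). The first bound in (12) is the claim. ∎

*Proof of Theorem 4.* Take $a=L/C_0$. Let $N$ be the largest power of two that is at most $\kappa/(2C_0^2)$, and set $\lambda^2=a\epsilon/(32N)$. Then $f$ is $L$-smooth. It satisfies **(HPŁ)** because $C_0N/a\le1/(2\mu)$. Its initial gap is at most $C_0\epsilon/32\le\Delta$.

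The conditions on $J$ and $d$ hold as before. Since $N\ge\kappa/(4C_0^2)$, we have $\lambda^2\le C_0\mu\epsilon/8$. So the query budget implies (11) for $c$ small. The second bound in (12) is the claim. ∎

### C.2 Continuous time

*Proof of Theorem 2.* Let $c$ be the constant of Thm. 4. Put $\epsilon=c\min\{\Delta,\kappa d\sigma^2/(\mu n)\}$, and draw $f$ from the law given by that theorem.

The Euler scheme for (1) with $n'$ steps is
$$Y_{k+1}=Y_k-\eta\Big(\frac{kn}{n'}\Big)\frac n{n'}\big(\nabla f(Y_k)+\sigma'Z_k\big),\qquad\sigma'^2=\frac{\sigma^2n'}n.$$
Let it output the iterate at the last grid point not after the gradient count of $\tilde t$. By the choice of $\epsilon$, we have $n'\le c\kappa d\sigma'^2/(\mu\epsilon)$. So for every $n'$, with probability at least $3/5$, the output lies in the closed set
$$A_f=\{x:f(x)-f^\star\ge2\epsilon\}.$$
The law of $f$ does not depend on $n'$.

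For each $f$, the drift in (1) is Lipschitz and $\eta$ is continuous. Hence the output converges in law to $X(\tilde t)$ as $n'\to\infty$. The portmanteau theorem and the reverse Fatou lemma give $\mathbb P(X(\tilde t)\in A_f)\ge3/5$. Some fixed $f$ therefore has expected error at least $\epsilon$. ∎

*Proof of Theorem 1.* Put $\epsilon^2=c'\min\{L\Delta,\sqrt{L\Delta d\sigma^2/n}\}$, with $c'$ a small universal constant. Then
$$T=\frac{L\Delta}{\epsilon^2}=\frac1{c'}\max\Big\{1,\sqrt{\frac{nL\Delta}{d\sigma^2}}\Big\},\qquad\frac{T\,d\sigma^2}{\epsilon^2}\ge\frac n{c'^2}.$$
Thus Thm. 3, with $L_2=\infty$, applies to every Euler scheme above. Repeat the preceding argument with the closed set $A_f=\{x:\|\nabla f(x)\|\ge2\epsilon\}$. It gives a fixed $f$ with $\mathbb E\|\nabla f(X(\tilde t))\|^2\ge\epsilon^2$. ∎
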